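# Pseudo-monotone Operators That Reduce to Monotone Plus Compact Ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bi-quasi-variational inequalities of Shih and Tan involve operators $M-T$ with $M$ monotone and $T$ compact. We determine which single-valued operators can be brought to this form. Let $A$ be a bounded operator on a closed bounded convex subset $X$ of a separable reflexive Banach space. We prove that $A$ arises from a demicontinuous monotone operator minus a completely continuous one, by eliminating an auxiliary variable in a compact convex set, if and only if $A$ is pseudo-monotone and, for each $\varepsilon>0$, $X$ is a finite union of sets on which $A$ is $\varepsilon$-monotone. For $1<p<\infty$ and $a$ continuous and between positive constants, the operator $-\operatorname{div}(a(u)|\nabla u|^{p-2}\nabla u)$ on a ball about $0$ in $W_0^{1,p}(\Omega)$, $\Omega\subset\mathbb R^n$ bounded, has this form exactly when $p>n$ or $a$ is constant. We also characterize, among the uniformly continuous operators on a bounded convex body of any Banach space, the uniform limits of monotone operators minus operators with relatively compact range.

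## 1. Introduction

All Banach spaces below are real, and $\rightharpoonup$ denotes weak convergence. Let $X$ be a subset of a Banach space $E$, let $A:X\to E^*$, and let $S$ and $T$ assign to each point of $X$ a non-empty subset of $X$ and of $E^*$, respectively. The *generalized bi-quasi-variational inequality* (GBQVI) for $(S,A,T)$ asks for a point $\hat x\in S(\hat x)$ with

$$\inf_{w\in T(\hat x)}\langle A\hat x-w,\hat x-x\rangle\le0\qquad\text{for all }x\in S(\hat x).$$

Shih and Tan [16] introduced this problem and proved existence theorems in which the first operator is monotone and the second is upper semi-continuous with compact values. Their results contain those of Debrunner and Flor [8] and of Browder [5], and so join the monotonicity method to the compactness method. The two methods have also been joined in other ways:

(i) Browder [3] considered semi-monotone operators $x\mapsto B(x,x)$, where $B$ is monotone in one variable and completely continuous in the other.

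(ii) Leray and Lions [13] treated divergence-form operators whose principal part is monotone in the highest derivatives only.

(iii) Dubinskii [10] studied operators with semi-bounded variation, whose failure of monotonicity is controlled by a compact seminorm. For recent work on this class and its perturbations see [17].

(iv) Brézis [1] introduced pseudo-monotone operators, whose theory was developed further by Browder and Hess [6].

We ask how much of this theory goes beyond the form $M-T$. For bounded self-adjoint linear operators on a Hilbert space the answer is classical: a weakly lower semi-continuous quadratic form is a non-negative form minus a weakly continuous one (Hestenes [12]). For nonlinear operators the question has to allow for auxiliary variables, since the theorems of [16] hold on arbitrary compact convex sets. We know of no earlier necessary and sufficient condition, with or without such variables.

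Theorem 1 gives one when auxiliary variables are allowed. Join $x$ to $x'$ by an edge when $\langle Ax-Ax',x-x'\rangle<-\varepsilon$. For a bounded pseudo-monotone operator on a closed bounded convex set in a separable reflexive space, these graphs have no infinite clique. We prove that the operator reduces exactly to the form $M-T$ if and only if they all have finite chromatic number. For the model Leray–Lions operator the dividing line is the Sobolev exponent $p=n$ (Theorem 5). Theorem 2 treats uniform approximation without auxiliary variables. Both are structure theorems, and we claim no new existence theorem for pseudo-monotone operators.

## 2. Two Main Theorems

For $A:X\to E^*$ write

$$[x,x']_A:=\langle Ax-Ax',x-x'\rangle .$$

The operator $A$ is *bounded* if it maps bounded sets to bounded sets, *demicontinuous* if it is norm-to-weak\* continuous, and *completely continuous* if it is weak-to-norm continuous. It is *$\varepsilon$-monotone* on a set if $[x,x']_A\ge-\varepsilon$ for all $x,x'$ in that set. We use three weakenings of monotonicity.

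* $A$ is *pseudo-monotone* if $x_n\in X$, $x_n\rightharpoonup x$ and $\limsup\langle Ax_n,x_n-x\rangle\le0$ imply that $x\in X$, $Ax_n\rightharpoonup Ax$ and $\langle Ax_n,x_n-x\rangle\to0$. This is the generalized pseudo-monotonicity of [6]. For bounded operators defined on a whole reflexive space it agrees with Brézis's notion.
* $A$ is *piecewise almost monotone* if, for each $\varepsilon>0$, $X$ is a finite union of sets on each of which $A$ is $\varepsilon$-monotone.
* $A$ is *essentially monotone* if, for each $\varepsilon>0$, there is a weak neighborhood $O$ of $0$ such that $[x,x']_A\ge-\varepsilon$ whenever $x-x'\in O$.

A *dilation* of $A$ consists of a non-empty compact convex set $Y\subset\ell_2$, a bounded demicontinuous monotone operator $M:E\times\ell_2\to E^*\times\ell_2$, and a completely continuous operator $T:X\times Y\to E^*\times\ell_2$, with the following property. Write $M-T=(C_1,C_2)$. For each $x\in X$ the inequality

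$$y\in Y,\qquad\langle C_2(x,y),y-y'\rangle\le0\quad\text{for all }y'\in Y\tag{1}$$

has a solution, and every solution satisfies $C_1(x,y)=Ax$ and $C_2(x,y)=0$. Thus $A$ is a nonlinear Schur complement of $M-T$.

**Theorem 1.** *Let $X$ be a non-empty closed bounded convex subset of a separable reflexive Banach space $E$, and let $A:X\to E^*$ be bounded. Then $A$ has a dilation if and only if*

(a) *$A$ is pseudo-monotone, and*

(b) *$A$ is piecewise almost monotone.*

*Moreover, condition* (b) *is necessary for the following much weaker kind of reduction. Let $\tilde X$ be a compact convex subset of a Hausdorff topological vector space $\tilde E$. Let $F$ be a topological vector space, paired with $\tilde E$ by a bilinear functional that is continuous on compact subsets of $F\times\tilde X$. Let $\tilde M,\tilde T$ assign non-empty subsets of $F$ to the points of $\tilde X$, with $\tilde M$ monotone and $\tilde T$ upper semi-continuous and compact-valued. Let $\pi:\tilde X\to X$ be affine. If each $x\in X$ has a preimage $\tilde x$ under $\pi$ with*

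$$\inf_{w\in\tilde T(\tilde x)}\operatorname{Re}\langle f-w,\tilde x-v\rangle\le\langle Ax,x-\pi v\rangle\qquad\text{for all }v\in\tilde X,\ f\in\tilde M(v),\tag{2}$$

*then* (b) *holds.*

The data in the last assertion are those of [16, Theorem 4]. Every $x$ solves the variational inequality for $A$ with right-hand side $Ax$. Condition (2) says only that this solution comes from a solution of the Shih–Tan inequality with the same right-hand side.

**Theorem 2.** *Let $X$ be a closed bounded convex set with non-empty interior in a Banach space $E$, and let $A:X\to E^*$ be uniformly continuous for the norms. Then the following are equivalent:*

(a) *$A$ is essentially monotone.*

(b) *For each $\delta>0$ there are a bounded monotone $M:X\to E^*$ and a map $T:X\to E^*$ with relatively compact range such that $\|Ax-Mx+Tx\|\le\delta$ for all $x\in X$.*

*If $E$ is superreflexive, then $T$ in* (b) *may be taken to be a continuous linear operator of finite rank.*

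Theorem 2 asserts no continuity of $M$, nor of $T$ outside the superreflexive case. One cannot take $\delta=0$, even in Hilbert space (Theorem 7).

## 3. Four Lemmas

We use the theorem of Debrunner and Flor [8] in the form given in [15, Lemma 1.7].

**Theorem A.** *Let $Z$ be a Banach space, $C\subset Z^*$ a non-empty weak\* compact convex set, $G\subset Z\times C$ a monotone set, and $\varphi:C\to Z$ weak\*-to-norm continuous. Then $G\cup\{(\varphi(g),g)\}$ is monotone for some $g\in C$.*

**Lemma 1.** *With $Z$ and $C$ as above, every monotone map from a subset of $Z$ into $C$ extends to a monotone map $Z\to C$.*

*Proof.* This is well known. Enlarge the graph to a set that is maximal among the monotone subsets of $Z\times C$. By Theorem A with $\varphi$ constant, its domain is $Z$. Now take a selection extending the given map. ∎

**Lemma 2.** *Let $(\Pi,d)$ be a compact metric space, $P$ a set, $\kappa:P\to\Pi$ a map, and $v:P\times P\to\mathbb R$ bounded above. Suppose that for each $\varepsilon>0$ there is $\eta>0$ such that $d(\kappa p,\kappa p')<\eta$ implies $v(p,p')\le\varepsilon$. Then there is a continuous injection $\Phi:\Pi\to\ell_2$ with*

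$$v(p,p')\le\|\Phi\kappa p-\Phi\kappa p'\|^2\qquad\text{for all }p,p'\in P.$$

*Proof.* Let $v\le b$ with $b>0$. For $k\ge1$ choose $\eta_k\le1/k$ corresponding to $\varepsilon=b2^{-k}$. Take a finite continuous partition of unity $(\beta_{kj})_j$ on $\Pi$ whose supports have diameter less than $\eta_k$, and put

$$\Phi:=\big((b2^{-k}\beta_{kj})^{1/2}\big)_{k,j}.$$

The $k$th block has squared norm $b2^{-k}$, so $\Phi$ is continuous. At points whose distance is at least $\eta_k$, the $k$th blocks are orthogonal. Hence $\Phi$ is injective. If $b2^{-k}<v(p,p')\le b2^{1-k}$, then $d(\kappa p,\kappa p')\ge\eta_k$, and the $k$th block contributes $b2^{1-k}$ to the squared distance. ∎

In the rest of this section $Z\ne\{0\}$ is separable and reflexive. We give it an equivalent norm for which $Z$ and $Z^*$ are locally uniformly convex [9]. The duality map $J$ is then a bounded monotone homeomorphism, and $[z,z_n]_J\to0$ implies $z_n\to z$. The same holds for $J^{-1}$.

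Fix a dense sequence $(e_k)$ in the unit ball of $Z^*$ and put

$$\Lambda z:=\sum_k2^{-k}\langle e_k,z\rangle e_k .$$

This operator is linear, compact and strictly monotone. A bounded sequence with $\langle\Lambda z_n,z_n\rangle\to0$ converges weakly to $0$.

**Lemma 3.** (i) *Let $D\subset Z$ be non-empty and bounded, and let $G:D\to Z^*$ be bounded and monotone. Suppose that*

$$\inf_{v\in D}\langle g-Gv,w-v\rangle>0 .$$

*For all sufficiently small $r,\rho>0$, the closed ball $U$ of center $w$ and radius $r$ is disjoint from $D$, and the map equal to $G$ on $D$ and to $g+\rho J$ on $U$ is monotone.*

(ii) *Let $N$ be monotone on a convex set $O$, and let $N-\rho J$ be monotone on $O\cap U$ for a ball $U$ and some $\rho>0$. If $v\in O\cap\operatorname{int}U$, $(v_n)$ is a bounded sequence in $O$, and $[v,v_n]_N\to0$, then $v_n\to v$.*

*Proof.* (i) By boundedness, $\langle g+\rho Ju-Gv,u-v\rangle>0$ for all $u\in U$ and $v\in D$ once $r$ and $\rho$ are small. Both assertions follow.

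(ii) Fix $t\in(0,1)$ such that $v_n':=v+t(v_n-v)\in U$ for all $n$. Monotonicity along the segment gives

$$\rho[v,v_n']_J\le[v,v_n']_N\le t[v,v_n]_N\to0 .$$

Hence $v_n'\to v$, and so $v_n\to v$. ∎

**Lemma 4.** *Let $D\subset Z$ be non-empty and bounded, let $G:D\to Z^*$ be bounded, monotone and pseudo-monotone, and put $H:=G+\Lambda$.*

(i) *For each $w\notin D$ there is $g\in Z^*$ with $\inf_{v\in D}\langle g-Hv,w-v\rangle>0$.*

(ii) *$H$ extends to a bounded demicontinuous monotone operator $Z\to Z^*$.*

*Proof.* Suppose first that a pair $(w,g)$ satisfies

$$\langle g-\Lambda w-Gv,w-v\rangle\ge0\qquad\text{for all }v\in D,\tag{3}$$

and let $q(v):=\langle g-Hv,w-v\rangle$. Then $q(v)$ is the sum of the left side of (3) and $\langle\Lambda(w-v),w-v\rangle$, so $q\ge0$. If $q(v_n)\to0$, both summands tend to $0$. Therefore $v_n\rightharpoonup w$ and $\langle Gv_n,v_n-w\rangle\to0$. By pseudo-monotonicity,

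$$q(v_n)\to0\quad\Longrightarrow\quad w\in D\ \text{ and }\ Hv_n\rightharpoonup Hw.\tag{4}$$

(i) Lemma 1 provides $g$ satisfying (3), and (4) gives $\inf q>0$.

(ii) We construct the inverse of the extension. The map $H$ is strictly monotone, hence injective. Let $R:=H(D)$. We claim that for each $g\notin R$ there is $z\in Z$ with

$$\inf_{v\in D}\langle g-Hv,z-v\rangle>0.\tag{5}$$

Apply Theorem A in the space $Z^*$, with $C$ the closed convex hull of $D$ and $\varphi(w)=g-\Lambda w$. This gives $w$ satisfying (3). If $\inf q>0$, take $z=w$.

Otherwise $w\in D$ by (4). Since $g\ne Hw$, there is $h\in Z$ with $\langle g-Hw,h\rangle=2$. By (4) there is $c>0$ such that $q(v)<c$ implies $\langle g-Hv,h\rangle\ge1$. Choose $t>0$ with $t|\langle g-Hv,h\rangle|\le c/2$ for all $v\in D$. Then

$$\langle g-Hv,w+th-v\rangle=q(v)+t\langle g-Hv,h\rangle\ge\min(t,c/2),$$

which proves (5).

Now apply Lemmas 3(i) and 1 to $H^{-1}$ in the space $Z^*$. For each $g\notin R$ we obtain a ball $U_g$ about $g$ and a monotone extension $N_g:Z^*\to Z$ of $H^{-1}$, with bounded range, such that $N_g-\rho_gJ^{-1}$ is constant on $U_g$ for some $\rho_g>0$. The interiors of a sequence of these balls $U_{g_j}$ cover $Z^*\setminus R$. Choose $\lambda_j>0$ with $\sum\lambda_j=1$ and $\sum\lambda_j\sup\|N_{g_j}\|<\infty$. With $b:=\sup_D\|H\|$, put

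$$Ng:=\sum_j\lambda_jN_{g_j}g+(\|g\|-b)_+J^{-1}g .$$

The last term is the gradient of a convex function. Thus $N$ is monotone, and $N=H^{-1}$ on $R$. Moreover $N$ is strictly monotone. For two points of $R$ this follows from the strict monotonicity of $H$, and for other pairs from Lemma 3(ii).

Let $\bar N$ be a maximal monotone extension of $N$. If $z\in\bar Ng$, then $\langle g,z\rangle\ge\langle g,N(g/2)\rangle$, so $\bar N$ is coercive. A coercive maximal monotone operator on a reflexive space is surjective [4]. Hence $M:=\bar N^{-1}$ is maximal monotone, everywhere defined and bounded.

Suppose that $z\in\bar Ng\cap\bar Ng'$ with $g\ne g'$. Monotonicity gives $\langle g'-g,Nf-z\rangle=0$ for every $f$ in the open segment $(g,g')$, contrary to strict monotonicity. So $M$ is single-valued, and it extends $H$. If $z_n\to z$, maximality shows that each weak cluster point of $(Mz_n)$ equals $Mz$. Thus $M$ is demicontinuous. ∎

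Averaging countably many extensions, each strict on one small ball, is a device known for Lipschitz maps; compare Guéritaud and Kassel [11].

## 4. Proof of Theorem 1

We recall a standard consequence of Minty's argument:

(∗) A bounded demicontinuous monotone operator $N$ on an open convex subset of a reflexive space is pseudo-monotone on each weakly compact subset.

Indeed, let $v_n\rightharpoonup v$ and $\limsup\langle Nv_n,v_n-v\rangle\le0$. Monotonicity shows that this pairing tends to $0$, and that each weak cluster point $g$ of $(Nv_n)$ satisfies $\langle Nu-g,u-v\rangle\ge0$ for all $u$ in the open set. Taking $u=v+th$ and letting $t\to0$ gives $g=Nv$.

**Necessity.** We begin with the last assertion of the theorem. The set $K:=\tilde T(\tilde X)$ is compact, and the pairing is continuous on $K\times\tilde X$. Given $\varepsilon>0$, we can therefore cover $\tilde X$ by finitely many sets on each of which

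$$|\langle w,v-v'\rangle|\le\varepsilon/2\qquad\text{for all }w\in K.$$

Suppose that the preimages $\tilde x,\tilde x'$ of $x,x'$ lie in one of these sets. Apply (2) at their midpoint $v$, with the same $f\in\tilde M(v)$. This gives

$$\operatorname{Re}\langle f,\tilde x-\tilde x'\rangle-\tfrac\varepsilon2\le\langle Ax,x-x'\rangle,\qquad\operatorname{Re}\langle f,\tilde x'-\tilde x\rangle-\tfrac\varepsilon2\le\langle Ax',x'-x\rangle .$$

Adding, we get $[x,x']_A\ge-\varepsilon$. This proves (b).

Now let $(Y,M,T)$ be a dilation. Take $\tilde X=X\times Y$ with the weak topology, $F=E^*\times\ell_2$ with the norm topology, $\pi$ the projection onto $X$, and $\tilde x=(x,y)$ with $y$ a solution of (1). Monotonicity of $M$ gives (2), and hence (b).

To prove (a), let $x_n\rightharpoonup x$ with $\limsup\langle Ax_n,x_n-x\rangle\le0$, and let $y_n$ solve (1) for $x_n$. It suffices to consider subsequences along which $y_n\to y$. We have

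$$M(x_n,y_n)=(Ax_n,0)+T(x_n,y_n),\qquad T(x_n,y_n)\to T(x,y).$$

By (∗), $\langle Ax_n,x_n-x\rangle\to0$ and $(Ax_n,0)\rightharpoonup(M-T)(x,y)$. So $C_2(x,y)=0$. Thus $y$ solves (1), and $Ax_n\rightharpoonup C_1(x,y)=Ax$.

**Sufficiency.** Assume (a) and (b). A first auxiliary variable $\kappa$ will record the pieces to which $x$ belongs. It cannot in general be a weakly continuous function of $x$, so Steps 2 and 3 construct an inequality that selects it. A second variable, added in Step 4, restores exact monotonicity.

*Step 1: the pieces.* Let $\tau$ be the metrizable topology induced on $X$ by $x\mapsto(x,Ax,\langle Ax,x\rangle)$, where $E$ and $E^*$ carry their weak topologies. By (a), $x_n\to x$ in $\tau$ if and only if

$$x_n\rightharpoonup x\quad\text{and}\quad\limsup\langle Ax_n,x_n-x\rangle\le0 .$$

In particular, norm convergence implies $\tau$-convergence. The function $[x,x']_A$ is separately $\tau$-continuous, so $\varepsilon$-monotonicity passes to $\tau$-closures. Hence for each $k\ge1$ we can write $X=\bigcup_{i=1}^{m_k}X_{ki}$, where each $X_{ki}$ is $\tau$-closed and $A$ is $(1/k)$-monotone on it. Put

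$$\Pi:=\Big\{\kappa=(\kappa_{ki}):\ \kappa_{ki}\ge0,\ \sum_{i=1}^{m_k}\kappa_{ki}=2^{-k}\text{ for all }k\Big\}\subset\ell_2,$$

$$\Gamma(x):=\{\kappa\in\Pi:\ \kappa_{ki}=0\text{ whenever }x\notin X_{ki}\}.$$

These sets are non-empty, compact and convex. The graph of $\Gamma$ is closed in $(X,\tau)\times\Pi$.

If $\kappa\in\Gamma(x)$ and $\kappa'\in\Gamma(x')$ satisfy $\|\kappa-\kappa'\|<2^{-k}/m_k$, then $\kappa_{ki}$ and $\kappa'_{ki}$ are both positive for some $i$. Hence $[x,x']_A\ge-1/k$. Lemma 2, with $P$ the graph of $\Gamma$, gives a continuous injection $\Phi:\Pi\to\ell_2$ such that

$$G(x,\Phi\kappa):=(Ax,\Phi\kappa)$$

is monotone on

$$D:=\{(x,\Phi\kappa):x\in X,\ \kappa\in\Gamma(x)\}\subset Z:=E\times\ell_2 .$$

The map $G$ is also pseudo-monotone. Indeed, if $(x_n,\Phi\kappa_n)$ converges weakly, then $\kappa_n$ and $\Phi\kappa_n$ converge in norm. The limsup condition then gives $x_n\to x$ in $\tau$, and the graph of $\Gamma$ is closed.

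*Step 2: an extension that is strict off $D$.* Let $W:=X\times\Phi(\Pi)$, a weakly compact set containing $D$. If $W=D$, then $A$ is $(1/k)$-monotone on $X$ for every $k$. In that case we add an empty set to the first covering and repeat Step 1. So we may assume that $W\ne D$.

Fix $w=(x,\Phi\kappa)\in W\setminus D$. By Lemmas 4(i) and 3(i), there are $g\in Z^*$, $\rho>0$ and a closed ball $U$ about $w$, of radius at most $1$ and disjoint from $D$, such that the map equal to $G+\Lambda$ on $D$ and to $g+\rho J$ on $U$ is monotone.

As in the proof of [16, Theorem 1], separate $\kappa$ strictly from $\Gamma(x)$ by a unit vector $p\in\ell_2$. Since $\Gamma$ has closed graph and $\Pi$ is compact, we may shrink $U$ so that

$$\langle p,\kappa'-\kappa''\rangle>0\qquad\text{whenever }(x',\Phi\kappa')\in U\cap W\text{ and }\kappa''\in\Gamma(x').\tag{6}$$

The map on $D\cup U$ is pseudo-monotone on $D$ and on $U$, hence on their union. Lemma 4(ii) gives a bounded demicontinuous monotone $N_w:Z\to Z^*$ that equals $G+2\Lambda$ on $D$ and $g+\rho J+\Lambda$ on $U$.

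Choose a sequence $(w_j)$ such that the interiors of the corresponding balls $U_j$ cover $W\setminus D$. Denote their radii by $r_j$ and the separating vectors by $p_j$. Let $O$ be an open ball containing $W$. Choose $\lambda_j>0$ with $\sum\lambda_j=1$ such that

$$N:=\sum_j\lambda_jN_{w_j}$$

converges uniformly on $O$. Then $N$ is bounded, demicontinuous and monotone on $O$, and $N=G+2\Lambda$ on $D$. By Lemma 3(ii),

$$v\in W\setminus D,\quad v_n\in W,\quad[v,v_n]_N\to0\qquad\Longrightarrow\qquad v_n\to v.\tag{7}$$

*Step 3: an inequality that selects $\kappa$.* Write $N-2\Lambda=(N',N'')$, with components in $E^*$ and $\ell_2$. On $X\times\Pi$ define

$$\sigma(x,\kappa):=\sum_j2^{-j}\big(r_j-\|(x,\Phi\kappa)-w_j\|\big)_+\,p_j,\qquad B(x,\kappa):=\big(N'(x,\Phi\kappa),\sigma(x,\kappa)\big).$$

The operator $B$ is bounded, and $\sigma$ is norm continuous. By construction and (6),

$$B(x,\kappa)=(Ax,0)\qquad\text{if }\kappa\in\Gamma(x),\tag{8}$$

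$$\langle\sigma(x,\kappa),\kappa-\kappa'\rangle>0\qquad\text{if }\kappa\notin\Gamma(x),\ \kappa'\in\Gamma(x).\tag{9}$$

We show that $B$ is pseudo-monotone. Let $\xi_n=(x_n,\kappa_n)\rightharpoonup\xi=(x,\kappa)$ with $\limsup\langle B\xi_n,\xi_n-\xi\rangle\le0$. Then $\kappa_n\to\kappa$, and $v_n:=(x_n,\Phi\kappa_n)\rightharpoonup v:=(x,\Phi\kappa)$. Since $\Lambda$ is compact,

$$\langle Nv_n,v_n-v\rangle-\langle B\xi_n,\xi_n-\xi\rangle\to0 .$$

By (∗), both pairings tend to $0$, $N'v_n\rightharpoonup N'v$, and $[v,v_n]_N\to0$. It remains to treat $\sigma$.

*Case 1.* If $v\notin D$, then $v_n\to v$ by (7), and so $\sigma(\xi_n)\to\sigma(\xi)$.

*Case 2.* If $v\in D$, then $v$ lies in none of the weakly closed sets $U_j$. Each term of the series for $\sigma(\xi_n)$ is therefore eventually zero. Hence $\sigma(\xi_n)\to0=\sigma(\xi)$.

*Step 4: exact monotonicity.* Let $\xi=(x,\kappa)$ and $\xi'=(x',\kappa')$, and let $v,v'$ be the corresponding points of $W$. Since $N$ is monotone and $N'',\sigma$ are bounded, there is a constant $c$ with

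$$-[\xi,\xi']_B\le2\langle\Lambda(v-v'),v-v'\rangle+c\|\Phi\kappa-\Phi\kappa'\|+c\|\kappa-\kappa'\| .$$

The right side is weakly continuous and vanishes for $\xi=\xi'$. Apply Lemma 2 to $X\times\Pi$ with its weak topology, which is compact and metrizable. We obtain a completely continuous $\Psi:X\times\Pi\to\ell_2$ such that the map

$$(\xi,\Psi\xi)\mapsto(B\xi,\Psi\xi)$$

is monotone on the graph of $\Psi$. By Step 3 it is pseudo-monotone.

Let $\Lambda_1$ be the operator $\Lambda$ of the space $Z\times\ell_2$. Lemma 4(ii) gives a bounded demicontinuous monotone operator $M_0$ on this space with

$$M_0(\xi,\Psi\xi)=(B\xi,\Psi\xi)+\Lambda_1(\xi,\Psi\xi).$$

Let $Y_1$ be the closed convex hull of $\Psi(X\times\Pi)$, which is compact. Put $Y:=\Pi\times Y_1\subset\ell_2\times\ell_2\cong\ell_2$ and

$$M(\xi,z):=M_0(\xi,z)+(0,z),\qquad T(\xi,z):=\Lambda_1(\xi,\Psi\xi)+(0,2\Psi\xi).$$

Then $T$ is completely continuous and

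$$(M-T)(\xi,\Psi\xi)=(B\xi,0).\tag{10}$$

Since $T$ does not depend on $z$, monotonicity of $M_0$ gives

$$\langle(M-T)(\xi,z),(0,z-\Psi\xi)\rangle\ge\|z-\Psi\xi\|^2.\tag{11}$$

Fix $x\in X$. If $\kappa\in\Gamma(x)$, then $y=(\kappa,\Psi(x,\kappa))$ satisfies $(M-T)(x,y)=(Ax,0)$ by (8) and (10), and so it solves (1).

Conversely, let $y=(\kappa,z)$ solve (1). Testing with $y'=(\kappa,\Psi(x,\kappa))$ and using (11), we get $z=\Psi(x,\kappa)$. Testing next with $y'=(\kappa',z)$, where $\kappa'\in\Gamma(x)$, and using (10) and (9), we get $\kappa\in\Gamma(x)$. Hence $(Y,M,T)$ is a dilation of $A$. ∎

## 5. Proof of Theorem 2

Assume (b). Then

$$[x,x']_A\ge-2\delta\operatorname{diam}X-[x,x']_T .$$

Since $T(X)$ is relatively compact and $X$ is bounded, $|[x,x']_T|\le\delta$ when $x-x'$ lies in a suitable weak neighborhood of $0$. This proves (a).

For the converse we first show that, if $B:X\to E^*$ has bounded range and is $\varepsilon$-monotone, there is a monotone $M_0:E\to E^*$ with bounded range such that

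$$\langle M_0z-Bx,z-x\rangle\ge-\varepsilon/2\qquad\text{for all }z\in E,\ x\in X.\tag{12}$$

Let $(\delta_x)$ be the unit vectors of $\ell_2(X)$, and let $t:=\sqrt{\varepsilon/2}$. The map $(x,t\delta_x)\mapsto(Bx,t\delta_x)$ is monotone. Such a passage to a larger Hilbert space is familiar from the extension of Hölder maps [14]. By Lemma 1 the map has a monotone extension to $E\times\ell_2(X)$ with bounded range and non-negative second component. Let $(M_0z,h)$ be its value at $(z,0)$. Then $M_0$ is monotone, and the left side of (12) is at least $th(x)-t^2\ge-\varepsilon/2$.

Now assume (a). Being uniformly continuous on a bounded convex set, $A$ is bounded. Let $\omega$ be its modulus of continuity. After a translation, $X$ contains the closed ball of radius $\rho>0$ about $0$ and lies in the ball of radius $b$. Fix $0<r<\rho/2$.

By (a) and the boundedness of $[\cdot,\cdot]_A$, there are $f_1,\dots,f_m\in E^*$ such that

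$$Bx:=Ax+\sum_j\langle f_j,x\rangle f_j$$

is $r^2$-monotone. To get them, multiply the functionals defining the weak neighborhood by a large constant. Let $V$ be their span, and take $M_0$ from (12).

Suppose that the closed ball of radius $r$ about $z$ lies in $X$, and let $v$ be a unit vector annihilated by $V$. Putting $x=z+rv$ in (12) gives $\langle M_0z-Az,v\rangle\le\omega(r)+r/2$. By the Hahn–Banach theorem,

$$\operatorname{dist}(M_0z-Az,V)\le\omega(r)+r/2 .$$

Let $s:=2r/\rho$ and $Mx:=M_0((1-s)x)$. If $x\in X$ and $\|x'-x\|\le r$, then the closed ball of radius $r$ about $(1-s)x'$ lies in $X$. Hence

$$\operatorname{dist}(Mx'-Ax,V)\le\delta:=\omega(r)+r/2+\omega(r+sb).\tag{13}$$

Let $Tx$ be a point of $V$ nearest to $Mx-Ax$. The range of $T$ is bounded and finite-dimensional, and $\delta\to0$ as $r\to0$. This proves (b).

Finally let $E$ be superreflexive. We may assume that $E$ and $E^*$ are uniformly convex [9]. Let $\bar M$ be a maximal monotone extension of $M$. For $g\in\bar Mx'$, $v\in E$ and $t>0$ we have $\langle g,v\rangle\le\langle M(x'+tv),v\rangle$. So $\bar M$ has bounded range, and its values satisfy (13) when $\|x'-x\|<r$.

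Consider the Yosida approximation [2]

$$M_\lambda:=(\bar M^{-1}+\lambda J^{-1})^{-1}.$$

It is single-valued, everywhere defined and monotone, and $M_\lambda x\in\bar M(x-\lambda J^{-1}M_\lambda x)$. For $g=M_\lambda x$ and $g'=M_\lambda x'$ we have $\lambda[g,g']_{J^{-1}}\le\langle g-g',x-x'\rangle$. By uniform convexity of $E^*$, $M_\lambda$ is uniformly continuous. Thus, for small $\lambda$, the map $h:=M_\lambda-A$ is bounded and uniformly continuous on $X$, and stays within $\delta$ of $V$.

Choose finitely many $v_i\in V$ such that each $h(x)$ is within $2\delta$ of one of them. Normalizing the functions $(3\delta-\|h-v_i\|)_+$ gives uniformly continuous $\chi_i:X\to[0,1]$ with $\|h-\sum\chi_iv_i\|\le3\delta$. Following Cepedello Boiso [7], consider

$$x\mapsto\inf_{x'\in X}\big\{\chi_i(x')+n(2\|x\|^2+2\|x'\|^2-\|x+x'\|^2)\big\}.$$

By uniform convexity of $E$, these functions converge to $\chi_i$ uniformly on $X$ as $n\to\infty$. Each is $2n\|x\|^2$ minus a convex function on $E$ that is Lipschitz on bounded sets. After relabeling the vectors $\pm v_i$, we therefore have

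$$\Big\|h-\sum_ic_iv_i\Big\|\le4\delta\quad\text{on }X,$$

with each $c_i$ convex and Lipschitz on bounded sets. Adding the same constant to both members of each difference, we may take $c_i\ge0$ on $X$.

Let $c_i'(x)$ be a subgradient of $c_i$ at $x$. The subgradient inequality gives $[x,x']_{c_ic_i'}\ge(c_i(x)-c_i(x'))^2$. For $\eta>0$ put

$$T_1x:=\frac1{4\eta}\sum_i\langle v_i,x\rangle v_i,\qquad M_1:=M_\lambda-\sum_ic_iv_i+\eta\sum_ic_ic_i'+T_1 .$$

Since $\eta\alpha^2-\alpha\beta+\beta^2/(4\eta)\ge0$ for all real $\alpha,\beta$, the operator $M_1$ is monotone on $X$. It is bounded, and $\|A-M_1+T_1\|\le5\delta$ on $X$ when $\eta$ is small. ∎

## 6. Consequences of Theorem 1

One dilation serves for all constraint maps and all right-hand sides.

**Theorem 3.** *Let $E,X,A$ be as in Theorem 1, with $A$ satisfying* (a) *and* (b), *and let $(Y,M,T)$ be a dilation. Given maps $S$ and $T_0$ from $X$ to the non-empty subsets of $X$ and of $E^*$, put*

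$$\tilde S(x,y):=S(x)\times Y,\qquad\tilde T(x,y):=T(x,y)+\big(T_0(x)\times\{0\}\big).$$

*Then the solutions of the GBQVI for $(S,A,T_0)$ are exactly the first components of the solutions of the GBQVI for $(\tilde S,M,\tilde T)$.*

*Proof.* The second problem asks for $(\hat x,\hat y)$ with $\hat x\in S(\hat x)$ and

$$\inf_{w\in T_0(\hat x)}\langle C_1(\hat x,\hat y)-w,\hat x-x\rangle+\langle C_2(\hat x,\hat y),\hat y-y\rangle\le0$$

for all $x\in S(\hat x)$ and $y\in Y$. Taking $x=\hat x$ shows that $\hat y$ solves (1). For every solution $\hat y$ of (1), the displayed inequality is the one for $(S,A,T_0)$. ∎

**Theorem 4.** *Let $E,X$ be as in Theorem 1. Let $A_1,\dots,A_k:X\to E^*$ be bounded and essentially monotone, and let $m_1,\dots,m_k:X\to[0,\infty)$ be bounded functions. If $A:=\sum m_jA_j$ is pseudo-monotone, then it has a dilation.*

*Proof.* By weak compactness, each $A_j$ is piecewise almost monotone. Partition $X$ into finitely many sets on which every $A_j$ is $\varepsilon$-monotone and every $m_j$ oscillates by at most $\varepsilon$. On each of these sets $A$ is $c\varepsilon$-monotone, with $c$ independent of $\varepsilon$. Apply Theorem 1. ∎

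Among bounded pseudo-monotone operators, this covers those with semi-bounded variation, the semi-monotone ones whose complete continuity is uniform in the monotone variable, and non-local operators of Kirchhoff type.

To see what pseudo-monotonicity alone gives, let $A$ be bounded and pseudo-monotone. Every sequence in $X$ has a subsequence such that $x_n\rightharpoonup x$, $(Ax_n)$ converges weakly, and $\langle Ax_n,x_n-x\rangle\to\ell$. Then $\ell\ge0$ and $\lim_m\lim_n[x_m,x_n]_A=2\ell$. So the graphs described in the Introduction have no infinite clique. The next theorem shows that their chromatic number can still be infinite.

**Theorem 5.** *Let $\Omega\subset\mathbb R^n$ be non-empty, bounded and open, and let $1<p<\infty$. Let $a:\mathbb R\to\mathbb R$ be continuous and bounded between positive constants. Let $X$ be a closed ball of positive radius about $0$ in $W_0^{1,p}(\Omega)$, and put*

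$$Au:=-\operatorname{div}\big(a(u)|\nabla u|^{p-2}\nabla u\big),\qquad u\in X.$$

*Then $A$ has a dilation if and only if $p>n$ or $a$ is constant. In all other cases $A$ admits no reduction of the kind* (2).

*Proof.* It is classical that $A$ is bounded and pseudo-monotone [1, 13]. If $a$ is constant, $A$ is monotone. In general, monotonicity of $\zeta\mapsto|\zeta|^{p-2}\zeta$ and Hölder's inequality give

$$[u,v]_A\ge-c\,\|a(u)-a(v)\|_\infty\qquad\text{for }u,v\in X.$$

For $p>n$, $X$ is relatively compact in $C(\bar\Omega)$, so condition (b) holds. In both cases Theorem 1 gives a dilation.

Now let $p\le n$ and $a(s)<a(t)$. Choose $\lambda>1$ with $a(s)\lambda^{p-1}<a(t)$. Define piecewise linear functions $U,V$ on $[0,1]$ as follows. On $[0,\frac12]$ they run linearly from $0$ to $s$ and to $t$, respectively. On $[\frac12,1]$ put $U=s+\lambda\theta$ and $V=t+\theta$, where $\theta$ is a sawtooth function with $\theta(\frac12)=0$, slopes $\pm L$ and small amplitude. Let

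$$g:=\big(a(U)|U'|^{p-2}U'-a(V)|V'|^{p-2}V'\big)(U'-V').$$

On $[\frac12,1]$ we have $g=(a(U)\lambda^{p-1}-a(V))(\lambda-1)L^p$. If the amplitude is small and $L$ is large, then $\gamma:=-\int_0^1g>0$. Fix such $U$ and $V$.

For $0<r<R$ put $\beta:=(n-1)/(p-1)$ and $I:=\int_r^R\varrho^{-\beta}\,d\varrho$. Let $w$ equal $1$ for $|x|\le r$, equal $0$ for $|x|\ge R$, and equal $I^{-1}\int_{|x|}^R\varrho^{-\beta}\,d\varrho$ in between. Polar coordinates give, for bounded measurable $\phi$,

$$\int\phi(w)|\nabla w|^p\,dx=|S^{n-1}|\,I^{1-p}\int_0^1\phi .\tag{14}$$

Since $\beta\ge1$, the factor $|S^{n-1}|I^{1-p}$ takes every positive value as $r$ runs over $(0,R)$.

Fix $\mu>0$ and $m\ge2$. Choose $2^m$ disjoint balls in $\Omega$, indexed by $\alpha\in\{0,1\}^m$. In each of them place such a function $w_\alpha$, with factor $\mu2^{-m}$. For $j=1,\dots,m$ put

$$u_j:=\sum_{\alpha_j=0}U(w_\alpha)+\sum_{\alpha_j=1}V(w_\alpha).$$

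By (14),

$$\|\nabla u_j\|_p^p=\frac\mu2\int_0^1\big(|U'|^p+|V'|^p\big),\qquad[u_i,u_j]_A=-\frac{\mu\gamma}2\quad(i\ne j).$$

For small $\mu$, independent of $m$, all the $u_j$ lie in $X$. Every covering of $X$ by sets on which $A$ is $(\mu\gamma/4)$-monotone therefore has at least $m$ members. Since $m$ is arbitrary, (b) fails, and Theorem 1 applies. ∎

The substitution $v=\int_0^ua^{1/(p-1)}$ turns this operator into the $p$-Laplacian. It is not affine and need not preserve convex constraints, so it does not conflict with Theorem 5.

## 7. Consequences of Theorem 2

The proof of Theorem 2 contains a stability estimate whose constant does not depend on the space.

**Theorem 6.** *Let $X$ be a subset of a Banach space $E$. Let $A:X\to E^*$ have bounded range and be $L$-Lipschitz and $\varepsilon$-monotone, where $L,\varepsilon>0$. Then there is a monotone $M:E\to E^*$ such that*

$$\|Mz-Az\|\le\sqrt{2L\varepsilon}$$

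*whenever the closed ball of center $z$ and radius $r:=\sqrt{\varepsilon/(2L)}$ lies in $X$.*

*Proof.* The proof of (12) uses no property of $X$. Apply it with $B=A$ and $x=z+rv$, where $\|v\|=1$. This gives $\langle M_0z-Az,v\rangle\le Lr+\varepsilon/(2r)=\sqrt{2L\varepsilon}$. ∎

The next result shows that neither the error in Theorem 2 nor the auxiliary variable in Theorem 1 can be omitted.

**Theorem 7.** *Let $H$ be complex $\ell_2$, regarded as a real Hilbert space, and let $X:=[0,1]\times\{u\in H:\|u\|\le1\}$. Let $a:[0,1]\to[-1,1]$ be continuous and of unbounded variation. Then*

$$A(t,u):=(t,\ u+ia(t)u)$$

*is uniformly continuous, pseudo-monotone and essentially monotone. However, $A+T$ is not monotone for any $T$ with relatively compact range.*

*Proof.* Uniform continuity is clear. We have

$$[(t,u),(t',u')]_A=(t-t')^2+\|u-u'\|^2+(a(t)-a(t'))\langle iu',u\rangle .$$

This gives essential monotonicity. It also shows that the sequences in the definition of pseudo-monotonicity converge in norm, so $A$ is pseudo-monotone.

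Suppose that $A+T$ is monotone, where $T=(T',T'')$ has relatively compact range. Take a partition $0=t_0<\dots<t_k=1$, and put $h_j:=t_j-t_{j-1}$ and $d_j:=a(t_j)-a(t_{j-1})$. For $|d|\le2$,

$$\min_\theta\,(2-2\cos\theta+d\sin\theta)=2-\sqrt{4+d^2}\le-d^2/5 .$$

Hence there are angles $\theta_j$ such that the points $x_j^n:=(t_j,e^{i\theta_j}\delta_n)$, where $\delta_n$ is the $n$th unit vector, satisfy

$$[x_j^n,x_{j-1}^n]_A\le h_j^2-d_j^2/5 .$$

By compactness, the contribution of $T''$ to $[x_j^n,x_{j-1}^n]_T$ tends to $0$ as $n\to\infty$. Divide the $j$th monotonicity inequality by $h_j$, sum over $j$, and let $n\to\infty$. The terms in $T'$ telescope. With the Cauchy–Schwarz inequality we obtain

$$\Big(\sum_j|d_j|\Big)^2\le\sum_j\frac{d_j^2}{h_j}\le5\big(1+2\sup|T'|\big).$$

This contradicts the unbounded variation of $a$. ∎

Finally, let $m:[0,1]\to(0,\infty)$ be continuous with $sm(s)>tm(t)$ for some $s<t$. On the unit ball of $\ell_2$, the operator $Au=m(\|u\|)u$ is pseudo-monotone, since $\langle Au_n,u_n-u\rangle=m(\|u_n\|)\|u_n-u\|^2+o(1)$ when $u_n\rightharpoonup u$. It has a dilation by Theorem 4. The pairs $s\delta_n,t\delta_n$ show that it is not essentially monotone.

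Thus, among the bounded pseudo-monotone operators on closed bounded convex subsets of a separable Hilbert space, each of the following classes is strictly contained in the next:

1. the operators $M-T$ with $M$ monotone and $T$ of relatively compact range;
2. the essentially monotone operators;
3. the operators that have a dilation;
4. all bounded pseudo-monotone operators.

## References

1. H. Brézis, Équations et inéquations non linéaires dans les espaces vectoriels en dualité, *Ann. Inst. Fourier* **18** (1968), 115–175.
2. H. Brézis, M. G. Crandall, and A. Pazy, Perturbations of nonlinear maximal monotone sets in Banach space, *Comm. Pure Appl. Math.* **23** (1970), 123–144.
3. F. E. Browder, Nonlinear elliptic boundary value problems, II, *Trans. Amer. Math. Soc.* **117** (1965), 530–550.
4. F. E. Browder, Nonlinear maximal monotone operators in Banach space, *Math. Ann.* **175** (1968), 89–113.
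5. F. E. Browder, The fixed point theory of multi-valued mappings in topological vector spaces, *Math. Ann.* **177** (1968), 283–301.
6. F. E. Browder and P. Hess, Nonlinear mappings of monotone type in Banach spaces, *J. Funct. Anal.* **11** (1972), 251–294.
7. M. Cepedello Boiso, Approximation of Lipschitz functions by Δ-convex functions in Banach spaces, *Israel J. Math.* **106** (1998), 269–284.
8. H. Debrunner and P. Flor, Ein Erweiterungssatz für monotone Mengen, *Arch. Math.* **15** (1964), 445–447.
9. R. Deville, G. Godefroy, and V. Zizler, "Smoothness and Renormings in Banach Spaces," Longman, Harlow, 1993.
10. Yu. A. Dubinskii, Quasilinear elliptic and parabolic equations of arbitrary order, *Russian Math. Surveys* **23**, No. 1 (1968), 45–91.
11. F. Guéritaud and F. Kassel, Maximally stretched laminations on geometrically finite hyperbolic manifolds, *Geom. Topol.* **21** (2017), 693–840.
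12. M. R. Hestenes, Applications of the theory of quadratic forms in Hilbert space to the calculus of variations, *Pacific J. Math.* **1** (1951), 525–581.
13. J. Leray and J.-L. Lions, Quelques résultats de Višik sur les problèmes elliptiques non linéaires par les méthodes de Minty–Browder, *Bull. Soc. Math. France* **93** (1965), 97–107.
14. G. J. Minty, On the extension of Lipschitz, Lipschitz–Hölder continuous, and monotone functions, *Bull. Amer. Math. Soc.* **76** (1970), 334–339.
15. R. R. Phelps, Lectures on maximal monotone operators, *Extracta Math.* **12** (1997), 193–230.
16. M.-H. Shih and K.-K. Tan, Generalized bi-quasi-variational inequalities, *J. Math. Anal. Appl.* **143** (1989), 66–85.
17. Compact moduli of continuity and semibounded variation of nonlinear operators, preprint, arXiv:2612.25675 (2026).
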